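# The Price of Local Knowledge for Packet-oblivious Stable Routing in Multi-hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing protocol is *packet-oblivious* if each node decides what to transmit from its name, the round number, and the routes and injection times of the packets it currently stores. We ask how much adversarial traffic such protocols can carry in a radio network of unknown topology. Nodes transmit only stored packets, a packet leaves its queue exactly when its transmission succeeds, and local computation is unrestricted.

We introduce *causal selectors* and show that they determine the stability threshold of packet-oblivious routing exactly, for every finite family of networks. The threshold does not increase if nodes remember the history of their queues and share random bits.

We then determine the price of not knowing the topology, up to subpolynomial factors. On networks with at most $n$ nodes, at most $m$ links and degree at most $\Delta$, the best protocol that knows only these bounds falls short of the network's capacity by a worst-case factor of
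$$\min\{\Delta,\ n^{1/2},\ m^{1/3}\}^{1\pm o(1)}.$$
On trees and planar networks the factor is $O(\log^2 m)$. If every conflict between links is made mutual, the factor can be brought arbitrarily close to $1$.

## 1 Introduction

A routing protocol is stable if its backlog stays bounded. Adversarial queuing theory [2, 6] asks which injection rates allow this against worst-case traffic. In wired networks, simple local policies are stable at every rate below capacity [2]. Under interference, a central scheduler attains capacity for stochastic traffic [19]. So does a distributed randomized algorithm whose nodes keep state and sense their neighbors in an undirected conflict graph [18]. Adversarial traffic on one shared channel was studied in [9], and the role of local memory in that setting in [11, 12].

Conflicts in a multi-hop radio network are directed: a link may block another without ever being blocked by it. Kesselheim [15] used one-way interference to prove a throughput lower bound for protocols without a global clock. Checco and Leith [8] showed that decentralized coloring still converges when the directed sensing graph is strongly connected.

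Our starting point is the work of Cholvi, Garncarek, Jurdziński and Kowalski [10] on packet-oblivious routing. From *universally strong selectors* they built a protocol that needs no topological information and is stable at rate $\Omega(1/\Delta^2)$ on networks of degree $\Delta$. With full knowledge of the topology, they obtained every rate below the inverse chromatic number of the conflict graph. They proved both protocols optimal on worst-case networks, the first up to a constant factor.

Worst-case optimality leaves open how much is lost on a *given* network by not knowing it, since many networks of degree $\Delta$ can carry rate $\Theta(1/\Delta)$. The proof of Theorem 4 in [10] shows that fixed transmission schedules lose a factor $\Omega(\sqrt m)$ on trees with $m$ links. That argument does not cover protocols that react to the contents of their queues.

**Our results.** We determine what the whole class of packet-oblivious protocols can achieve in the model of [10], which is restated in Section 2.

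First, we associate with every finite family $\mathcal G$ of networks a combinatorial quantity $\rho^*(\mathcal G)$. Every rate below it is achieved on all of $\mathcal G$ by one deterministic packet-oblivious protocol, for arbitrary routes and unknown burstiness. No rate above it is achieved, even with shared randomness and unlimited memory of the queues (Theorem 3).

Second, let $x=\min\{\Delta,n^{1/2},m^{1/3}\}$, and let $\mathrm{cap}(G)$ be the stability threshold of a network $G$ under full knowledge. We give one protocol that is stable at rate $\mathrm{cap}(G)/O(x\log^2x)$ on every network within the bounds $n,m,\Delta$. We also show that every packet-oblivious protocol loses a factor $x^{1-o(1)}$ on some such network (Theorem 5). In terms of the number of links, the exponent of the loss is therefore $1/3$.

| Networks | Required knowledge | Stable injection rate | Matching bound |
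|---|---|---|---|
| Any finite family $\mathcal G$ | $\mathcal G$ | any $\rho<\rho^*(\mathcal G)$ | exact |
| All | $n,m,\Delta$ | $\mathrm{cap}(G)/O(x\log^2 x)$ | up to $x^{o(1)}$, in the worst case |
| Trees and planar networks | $n,m$ | $\mathrm{cap}(G)/O(\log^2 m)$ | up to $O(\log^2 m)$ |
| All, with conflicts made mutual | $n$ | $(1-\varepsilon)\,\mathrm{cap}(G)$ | up to $1-\varepsilon$ |

*Table 1: Summary of the results.*

Our protocols establish thresholds and are not meant to be practical. They use unrestricted local computation. Their latency bound is polynomial in $n$ and exponential in the route length, a dependence it shares with the bound for Longest-In-System (LIS) in [10].

Several ingredients come from earlier work. Signaling by deliberate collisions is a known device; see, for example, [7]. We store the signals by removing chosen packets from a queue, in the spirit of write-once memories [16]. Our latency analysis adapts that of LIS [2]. The lower bound combines the hidden-coloring adversary of Halldórsson and Szegedy [13] with Ruzsa–Szemerédi graphs [17]. Decompositions into induced matchings were previously applied to channel scheduling in [1, 5].

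Section 2 defines the model, and Section 3 introduces causal selectors. Section 4 turns them into a routing algorithm and proves it optimal. Section 5 compares global and local knowledge. Section 6 treats sparse networks and mutual conflicts, and Section 7 lists open problems. Two longer proofs appear in the Appendix.

## 2 Model and Problem Definition

**Wireless radio network.** A network $G$ is an undirected graph with at least one edge, whose nodes have distinct names in $[n]$. Each edge gives two directed *links*. The link $(u,v)$ has *tail* $u$ and *head* $v$, and this pair is its name. We write $E(G)$ for the set of links and $\Delta_G$ for the maximum degree. The family $\mathcal N(n,m,\Delta)$ consists of the networks with $|E(G)|\le m$ and $\Delta_G\le\Delta$. Throughout, $x=\min\{\Delta,n^{1/2},m^{1/3}\}$, and statements involving $x$ assume $x\geq2$.

**Conflict graphs.** A link $(w,z)$ *blocks* a different link $(u,v)$ if $w=v$ or $w$ is adjacent to $v$. The conflict graph $H=H(G)$ has vertex set $E(G)$ and an arc $e'\to e$ whenever $e'$ blocks $e$. Two links with a common tail, or with a common head, block each other. A set of links is *conflict-free* if it spans no arc.

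**Routing protocols.** Rounds are synchronous, and each link has a queue at its tail. In a round, a node may transmit one stored packet over the next link of that packet's route. The transmission succeeds if and only if no blocking link is used in that round. A successful packet moves to its next queue or is absorbed at its destination. An unsuccessful packet stays where it is. There are no control messages, and nodes are not told their neighbors.

A protocol is *packet-oblivious* if the action of a node is a deterministic function of its name, the round number, and the routes and injection times of its stored packets. It is *queue-based* if the action may also depend on the entire history of the node's queues and on a random string shared by all nodes. Our algorithms are packet-oblivious, and our impossibility results hold for all queue-based protocols. Saying that a protocol knows only a family $\mathcal G$ means that the same protocol runs on every network of $\mathcal G$.

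**Adversaries.** The adversary injects packets together with their routes, which are simple paths. For $0<\rho\le1$ and $b\ge1$, a $(\rho,b)$-adversary injects at most $\rho\tau+b$ packets using any given link in any $\tau$ consecutive rounds. A protocol is *stable at rate $\rho$* on $G$ if its backlog is bounded over time, for every $b$ and every $(\rho,b)$-adversary. For randomized protocols we use the expected backlog.

**Capacity and the price of local knowledge.** The *capacity* $\mathrm{cap}(G)$ is the largest $\gamma$ such that some random conflict-free set contains each link with probability at least $\gamma$. It is the inverse of the fractional chromatic number of $H$. Since links with a common tail conflict,
$$\mathrm{cap}(G)\le 1/\Delta_G. \tag{1}$$
No protocol is stable above capacity. To see this, inject one-hop packets at rate $\rho$ on all links, and consider the set of successful links in a random round of a long execution. Every rate below capacity is achievable when $G$ is known (Section 4.2).

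The *price of local knowledge* $\Pi(n,m,\Delta)$ is the infimum of all $c\geq1$ such that one packet-oblivious protocol is stable at rate $\mathrm{cap}(G)/c$ on every $G\in\mathcal N(n,m,\Delta)$.

## 3 Causal selectors as transmission schedulers

A link can notice the links that block it, so information travels along the arcs of $H$. It travels only through links that have packets. The next definition records what a link can learn in this way.

**Definition 1.** Let $F\subseteq E(G)$ and $e\in F$. The *ancestors* of $e$ are the links from which $e$ is reachable in $H[F]$, including $e$. The *view* of $e$ consists of the name $e$ and the subgraph of $H$ induced by its ancestors, with their names.

**Definition 2.** A *rule* is a map from views to $\{0,1\}$. Given $G$ and $F$, a link of $F$ is *selected* if its view is mapped to $1$. It *wins* if it is selected and no selected link blocks it. A *causal selector* $\Phi$ is a probability distribution on rules. Its *rate* on $G$ is
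$$r(\Phi,G)=\min_{F\subseteq E(G)}\ \min_{e\in F}\ \Pr_{\Phi}[e\text{ wins}].$$
For a nonempty family $\mathcal G$ of networks with names in $[n]$, let
$$\rho^*(\mathcal G)=\max_\Phi\ \min_{G\in\mathcal G}\ r(\Phi,G).$$

There are finitely many rules, so $\rho^*(\mathcal G)$ is the value of a finite linear program. The universally strong selectors of [10] correspond to rules that read only the link's name.

**Fact 1.** The winners form a conflict-free set. The view of $e$ determines the views of its ancestors. It therefore determines whether $e$ wins under a given rule, and it determines the strongly connected components of $H[F]$ from which $e$ is reachable.

### 3.1 Causal selectors of polynomial size

**Lemma 1.** Let $0<\eta<1$. For every causal selector $\Phi$ there are rules $\varphi_1,\dots,\varphi_P$, with $P=O(n^6/\eta^3)$, such that for all $G$, $F$ and $e\in F$, the link $e$ wins under at least $(1-\eta)r'P$ of them. Here
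$$r'=\max\{(1-\eta)\,r(\Phi,G),\ \eta/n^2\}.$$

*Proof.* With probability $1-\eta$, draw a rule from $\Phi$. Otherwise select only one uniformly random name in $[n]^2$. The winning probability of a link depends only on its view and is at least $r'$.

Draw $P$ rules independently in this way. By the Chernoff bound, a given view wins fewer than $1-\eta$ times the expected number with probability at most $\exp(-\eta^3P/(2n^2))$. There are $2^{O(n^4)}$ views, so a union bound finishes the proof. ∎

### 3.2 Obtaining causal selectors of high rate

To *mark with probability $p$* means to mark every link name independently with that probability. We use the inequality $(1-\frac1{y+1})^y\ge\frac13$ for $y>0$. The next lemma is a standard peeling argument; compare [3] and the online coloring of inductive graphs [14].

**Lemma 2.** Suppose that a subset $F'\subseteq F$ is specified for all $G$ and $F$, and that the view of a link determines whether it belongs to $F'$. For each $d\ge1$ there is a causal selector with the following property. If $|F|\le m$, and $H[F']$ has all in-degrees at most $d$ or all out-degrees at most $d$, then every link of $F'$ wins with probability $\Omega(1/(d\log m))$.

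*Proof.* Let the first layer consist of the links of in-degree at most $2d$ in $H[F']$. Remove it and repeat. Under either hypothesis, every induced subgraph has average in-degree at most $d$, so each step removes at least half of the remaining links. Hence there are at most $\ell=\lfloor\log_2m\rfloor+1$ layers. By induction and Fact 1, membership in each layer is determined by the view.

Choose one of the $\ell$ layers uniformly, mark with probability $1/(2d+1)$, and select the marked links of that layer. A link has at most $2d$ blockers in its own layer, so it wins with probability at least $1/(3\ell(2d+1))$. ∎

From now on, a *component* is a strongly connected component of $H[F]$. All links of $F$ with a given tail lie in one component, and so do all links with a given head. A component is *$a$-sparse* if its links can be colored red and blue so that each node is the tail of at most $a$ red links and the head of at most $a$ blue links.

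**Lemma 3.** For each $a\ge1$ there is a causal selector such that, for every network $G$ with at most $m$ links and every $F$, each link of an $a$-sparse component wins with probability $\Omega(\mathrm{cap}(G)/(a\log^2m))$.

*Proof.* Fix a suitable coloring of every possible $a$-sparse component. The color of a link is then determined by its view.

A red link $(u,v)$ is blocked only by links whose tail is $v$ or a neighbor of $v$, hence by at most $a(\Delta_G+1)$ red links. A blue link $(u,v)$ blocks only links whose head is $u$ or a neighbor of $u$, hence at most $a(\Delta_G+1)$ blue links.

Choose a color and a power of two $\delta\le m$ uniformly. Apply Lemma 2 to the links of that color, with $d=2a\delta$. For a given link, the color is its own and $\Delta_G\le\delta<2\Delta_G$ with probability $\Omega(1/\log m)$. The link therefore wins with probability $\Omega(1/(a\Delta_G\log^2m))$, and (1) gives the claim. ∎

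**Theorem 1.** There is a causal selector $\Phi$ with $r(\Phi,G)=\Omega(\mathrm{cap}(G)/(x\log^2x))$ for all $G\in\mathcal N(n,m,\Delta)$.

*Proof.* Suppose first that $x=\Delta$. Choose a power of two $\delta<2\Delta$ with probability proportional to $\delta$. Mark with probability $1/(2\delta^2+1)$ and select the marked links. The value $\delta\in[\Delta_G,2\Delta_G)$ has probability at least $\delta/(4\Delta)$. For this value, each link has at most $\Delta_G(\Delta_G+1)\le2\delta^2$ blockers. The rate is thus $\Omega(1/(\Delta\Delta_G))$, which is $\Omega(\mathrm{cap}(G)/\Delta)$ by (1).

Now suppose that $x=\min\{n^{1/2},m^{1/3}\}$. We may assume $m\le n^2$, and then $m\le x^4$. Lemma 3 with $a=x$ handles the $x$-sparse components. Call the other components *dense*.

In a dense component, more than $x$ nodes are each the tail of more than $x$ links. Otherwise we could color the links leaving those nodes blue and the rest red. A dense component therefore has more than $x^2$ links and more than $x$ heads. Different components share no links and no heads, so the number of dense components is at most $\min\{m/x^2,n/x\}\le x$.

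The *index* of a dense component is the number of dense components from which it is reachable, including itself. It is determined by the view of any of its links. An arc between two different dense components strictly increases the index.

For each digraph on link names, fix a distribution on its conflict-free sets that maximizes the least probability of containing a vertex. For a component of $H[F]$, this probability is at least $\mathrm{cap}(G)$. Draw one set for every digraph, and draw $i\in\{1,\dots,\lfloor x\rfloor\}$ uniformly. In each dense component of index $i$, select the set drawn for it. All selected links win, so each link of a dense component wins with probability at least $\mathrm{cap}(G)/x$.

Use this selector and the one from Lemma 3 with probability $1/2$ each. ∎

## 4 A local-knowledge routing algorithm

We now implement an arbitrary causal selector $\Phi$ by a packet-oblivious protocol, which we call CS-plus-LIS. Links must learn their views and retain them, although they have no memory and their queues are being filled by the adversary and by other links.

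Fix $0<\varepsilon<1$ and put $\eta=\varepsilon/5$. Let $q$ be the least power of two with $q\ge1/\eta$, and take $\varphi_1,\dots,\varphi_P$ from Lemma 1.

**Learning the views.** We first describe a procedure, Explore, for a set $F$ of links that do have memory. Links outside $F$ are silent.

1. For each ordered pair $(e',e)$ of distinct link names, there is a round in which both transmit. If $e$ fails, it records the arc $e'\to e$.
2. Then come $n^2$ sweeps. A sweep has one round for each such pair $(e',e)$ and each possible arc $\alpha$. In this round $e$ transmits, and $e'$ transmits if it has recorded $\alpha$. If $e$ fails, it records $\alpha$.

If two links with a common tail are both due to transmit, their node stays silent. This has the same effect as two failures, because no other link transmits in that round.

The first part teaches each link its incoming arcs in $H[F]$. Each sweep passes the recorded arcs along all arcs of $H[F]$, and only along those. At the end, each link has recorded exactly the arcs of its view. Let $R=O(n^{10})$ be the length of Explore.

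**Eligible packets.** Time is divided into *frames* of $T$ rounds. The *age* of a packet is the number of the current frame minus the number of its injection frame. For each power of two $A\ge2$ and each $h\ge1$, define the *window*
$$W(A,h)=[A-D,\ A-D/q),\qquad\text{where } D=\frac{A}{2q^{h-1}}.$$
For fixed $A$ the windows partition $[A/2,A)$, so every positive age lies in exactly one window.

A packet waiting for the $h$-th link of its route is *eligible* if its age lies in $W(A,h)$ for some $A$. Its *opening frame* is the first frame in which its age lay in that window. Only eligible packets will be transmitted. Thus, while its age is in $W(A,h)$, a packet can cross only its $h$-th link. This gives the following.

**Fact 2.** An eligible packet has been eligible at its present link since the start of its opening frame. Within a frame, the eligible packets of a link change only through that link's own successful transmissions.

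**Blocks.** List the eligible packets of a link from the latest injection time to the earliest, breaking ties by route. Packets with the same value of $\lfloor\sqrt{\text{age}}\rfloor$ form a *cell*. A cell is *rich* if it has at least two packets. Cut the list after every rich cell. The pieces that end in a rich cell are the *blocks*, numbered from the start of the list.

**Fact 3.** Removing the first packet of block $j$ leaves the earlier blocks unchanged. If block $j$ has at least three packets, its size drops by one and no other block changes. If it has two, the remaining packet joins the next block, if there is one, and the number of blocks drops by one.

Indeed, a block consists of some one-packet cells followed by a rich cell. Removing its first packet destroys the rich cell only when the block has size two.

The algorithm will store one bit in the parity of each block. A round is *private* for a link name if only that link may transmit in it.

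> **Phase 1.** Each link name has one private round. The link sends an eligible packet with the earliest opening frame, if it has any.
>
> **Phase 2.** For $j=1,\dots,R$, each link name has two private rounds. In each of them, if block $j$ exists and has even size, the link sends its first packet.
>
> A link is now *ready* if it has at least $R$ blocks. Only ready links take part in the remaining phases.
>
> **Phase 3.** The ready links run Explore. To transmit in its $j$-th round, a link sends the first packet of block $j$.
>
> **Phase 4.** The rules $\varphi_1,\dots,\varphi_P$ are applied cyclically, one per round. A winning link sends the last (oldest) packet of its list, unless that packet lies in one of the first $R$ blocks.

*Figure 1: One frame of the CS-plus-LIS algorithm.*

Phase 4 consists of the least number of whole cycles for which it occupies at least a $1-\eta$ fraction of the frame. This defines $T=(n/\varepsilon)^{O(1)}$.

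### 4.1 The CS-plus-LIS algorithm

**Lemma 4.** CS-plus-LIS is packet-oblivious. The set $F$ of ready links is constant during Phases 3 and 4. In Phase 4, every ready link can compute its view in $H[F]$ from its current queue, and all transmissions succeed.

*Proof.* Eligibility, opening frames and blocks are functions of the round number and the stored packets. Transmissions in private rounds succeed.

After a link's two rounds for $j$ in Phase 2, its block $j$ is odd if it exists. Indeed, by Fact 3, one removal makes an even block of size at least four odd. A block of size two either disappears or is replaced by a block of size at least three, which needs at most one further removal. Later steps of Phase 2 leave block $j$ alone. Hence a ready link enters Phase 3 with its first $R$ blocks odd, and so of size at least three.

In Phase 3 the number of blocks does not change. Block $j$ becomes even exactly when the link transmits successfully in round $j$. From these parities, a link can reconstruct inductively when it was due to transmit and when it failed. It can therefore follow Explore without memory.

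Phase 4 does not alter the first $R$ blocks, so the view remains available and ready links remain ready. The other links are silent and remain not ready. By Fact 1, a ready link knows whether it wins, and the winners are conflict-free. In particular, no node has two winning links. ∎

**Theorem 2.** For every network $G$ with names in $[n]$, CS-plus-LIS is stable at every rate $\rho\le(1-\varepsilon)\,r(\Phi,G)$. Against a $(\rho,b)$-adversary whose routes have at most $L$ links, each packet is delivered within
$$b\,(n/\varepsilon)^{O(1)}\,(10/\varepsilon)^{2L}$$
rounds. The protocol depends only on $n$, $\Phi$ and $\varepsilon$.

*Proof.* The latency bound is Lemma 6 in Appendix A. Bounded latency implies bounded backlog, because the adversary injects boundedly many packets in an interval of bounded length. ∎

Taking $\varepsilon=1/2$ and the selector of Theorem 1 gives the following.

**Corollary 1.** One packet-oblivious protocol is stable at rate $\Omega(\mathrm{cap}(G)/(x\log^2x))$ on every $G\in\mathcal N(n,m,\Delta)$.

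### 4.2 Optimality of the CS-plus-LIS algorithm

**Theorem 3.** Let $\mathcal G$ be a nonempty family of networks with names in $[n]$.

1. For every $\rho<\rho^*(\mathcal G)$, some packet-oblivious protocol is stable at rate $\rho$ on all networks of $\mathcal G$.
2. For $\rho>\rho^*(\mathcal G)$, no queue-based protocol is stable at rate $\rho$ on all networks of $\mathcal G$, even if $b=1$ and all routes have one link.

*Proof.* The first part is Theorem 2 with an optimal selector and a small $\varepsilon$.

For the second part, take a queue-based protocol. For $G\in\mathcal G$ and $F\subseteq E(G)$, inject a one-hop packet into each link of $F$ in the rounds $\lceil i/\rho\rceil$, $i=1,2,\dots$. This is a $(\rho,1)$-adversary.

Fix the random string $\omega$. We claim that whether $e\in F$ transmits in round $t$ depends only on its view. Let $X$ be the set of ancestors of $e$. With each of its links, $X$ contains every link of $F$ that blocks it, and in particular every link of $F$ with the same tail. Suppose that the view determines the histories of the queues of $X$ before round $t$. The tails of these links have no other nonempty queues, so the view determines their actions in round $t$. The outcomes are then determined by $H[X]$. The claim follows by induction.

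Thus each pair $(\omega,t)$ defines a rule, with value $0$ on views that do not occur. Its winners are exactly the links that succeed in round $t$.

Suppose that the expected backlog is at most $Q$ in all these finitely many executions. Each link of $F$ then succeeds at least $\rho\tau-1-Q$ times in expectation during the first $\tau$ rounds. Drawing $\omega$ and a uniform $t\le\tau$ gives a causal selector of rate at least $\rho-(Q+1)/\tau$ on every $G\in\mathcal G$. Letting $\tau\to\infty$ yields $\rho\le\rho^*(\mathcal G)$. ∎

For a known network, $\rho^*(\{G\})=\mathrm{cap}(G)$. One inequality comes from selecting an optimal random conflict-free set by name, and the other from taking $F=E(G)$.

## 5 Global-knowledge vs local-knowledge routing protocols

The next theorem gives networks of degree about $s$ and capacity about $1/s$ on which no queue-based protocol does much better than the rate $1/s^2$ of the fixed schedules in [10].

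**Theorem 4.** Let $s$ be a sufficiently large integer and $k=4\lceil\log_2s\rceil$. There is a family $\mathcal G_s$ of bipartite networks, each with $2s^2$ nodes, at most $2s^3$ links, degree at most $ks$ and capacity at least $1/(16ks)$, such that
$$\rho^*(\mathcal G_s)\le s^{-2}\exp\bigl(O(\sqrt{\log s})\bigr).$$

*Proof.* See Appendix B. ∎

**Theorem 5.** For $x=\min\{\Delta,n^{1/2},m^{1/3}\}\geq2$,
$$x\exp\bigl(-O(\sqrt{\log x})\bigr)\ \le\ \Pi(n,m,\Delta)\ \le\ O(x\log^2x).$$
The lower bound also holds for queue-based protocols.

*Proof.* The upper bound is Corollary 1. For the lower bound we may assume that $x$ is large. Put $s=\lfloor x/(8\log_2x)\rfloor$. Then $2s^2\le n$, $2s^3\le m$ and $ks\le\Delta$, so $\mathcal G_s\subseteq\mathcal N(n,m,\Delta)$.

A protocol that is stable at rate $\mathrm{cap}(G)/c$ on all these networks is stable at rate $1/(16ksc)$ on $\mathcal G_s$. By Theorem 3, this rate is at most $\rho^*(\mathcal G_s)$. Theorem 4 now gives the bound on $c$. ∎

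The proof of Theorem 4 uses only traffic from one side of the bipartition to the other. The neighbors of a sender never hold a packet, so a sender never hears anything. Consequently the lower bound survives overhearing, collision detection and control bits attached to packets, provided that nodes without packets stay silent.

## 6 Extension of the results to sparse networks and mutual conflicts

Trees are the hard instances for fixed schedules in [10]. For general packet-oblivious protocols they cost only a polylogarithmic factor.

**Theorem 6.** For all $n$, $m$ and $a\ge1$, one packet-oblivious protocol is stable at rate $\Omega(\mathrm{cap}(G)/(a\log^2m))$ on every network $G$ with names in $[n]$ and at most $m$ links whose edges can be oriented with out-degree at most $a$. This includes trees ($a=1$) and planar networks ($a=3$).

*Proof.* Color a link red if it agrees with the orientation, and blue otherwise. This shows that every component, for every $F$, is $a$-sparse. Apply Lemma 3 and Theorem 2. ∎

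Finally, consider the *mutual* model, in which the reverse of every arc is added to $H$. Interference is stronger in this model, and the conflict-free sets and the capacity are unchanged. The added arcs carry information, and the price of local knowledge disappears.

**Theorem 7.** In the mutual model, for all $n$ and $0<\varepsilon<1$, one packet-oblivious protocol is stable at rate $(1-\varepsilon)\,\mathrm{cap}(G)$ on every network $G$ with names in $[n]$.

*Proof.* No arcs join different components of $H[F]$. Selecting an optimal random conflict-free set in each component, as in Theorem 1, therefore gives rate at least $\mathrm{cap}(G)$. The proof of Theorem 2 applies to any conflict digraph in which links with a common tail block each other, so it applies here. ∎

## 7 Conclusions and future work

The stability threshold of packet-oblivious routing on a finite family of networks equals the best rate of a causal selector for that family. Knowing only $n$, $m$ and $\Delta$ costs a worst-case factor of $\min\{\Delta,n^{1/2},m^{1/3}\}^{1\pm o(1)}$, and this cost is caused by one-way conflicts.

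The subpolynomial gap in Theorem 5 remains open. Most of it comes from the density of the Ruzsa–Szemerédi graphs we use. We also do not know the price when nodes are told their neighbors. A third question is which rates can be reached with polynomial local computation and latency polynomial in the route length.

## Appendix A: Auxiliary lemmas

Fix a network $G$ and a $(\rho,b)$-adversary as in Theorem 2. Take $r'$ from Lemma 1 and put $\sigma=(1-\eta)^2r'\le1$. For a power of two $A$, let
$$K=\bigl\lceil\sqrt A+R(3T\sqrt A+b)+T\bigr\rceil.$$

**Lemma 5.** Consider a frame in which all packets have age less than $A$. A link that starts the frame with more than $K$ eligible packets sends at least $\sigma T$ packets in Phase 4. Each is its oldest eligible packet at the time it is sent.

*Proof.* The link has at most $\sqrt A$ cells. A cell spans at most $3\sqrt A$ injection frames, so it contains at most $3T\sqrt A+b$ packets. Hence the first $R$ blocks contain at most $K-T$ packets. The same bound holds for the whole list if there are fewer than $R$ blocks.

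The link sends at most $T$ packets in the frame, so it always has more than $K-T$ eligible packets. It is therefore ready, and it always has a packet beyond its first $R$ blocks. By Lemmas 1 and 4, it succeeds in at least a $(1-\eta)r'$ fraction of the rounds of Phase 4. That phase has at least $(1-\eta)T$ rounds. ∎

**Lemma 6.** Every packet is delivered within $b\,(n/\varepsilon)^{O(1)}(10/\varepsilon)^{2L}$ rounds.

*Proof.* Put $M=n^2q^L/\eta^2$, and let $A$ be the least power of two greater than $(12MRT)^2+4MRb$. Then $2q^L$ divides $A$, and
$$K+b\ \le\ 6RT\sqrt A+2Rb\ <\ A/M. \tag{2}$$
Since $q\le10/\varepsilon$, it suffices to show that no packet reaches age $A$.

Otherwise, let $p$ be a packet that reaches age $A$ earliest. In all previous frames, all ages are less than $A$. We show by induction on $h$ that $p$ has crossed its first $h$ links by the end of its window $W(A,h)$. Since $W(A,L)$ ends before age $A$, this is a contradiction.

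Suppose that $p$ waits at its $h$-th link $e$ throughout this window. Put $D=A/(2q^{h-1})\ge A/q^L$. The window lasts $w=D-D/q\ge(1-\eta)D$ frames, and $p$ is eligible in all of them. By (2), $w>K$.

*Case 1: one of the first $w-K$ frames starts with at most $K$ eligible packets at $e$.* While $p$ waits, every Phase 1 sends a packet whose opening frame is no later than that of $p$. By Fact 2, all such packets sent from this frame on are among those at most $K$ packets. So $p$ is sent within $K$ frames, which is still inside the window. This is a contradiction.

*Case 2: each of the first $w-K$ frames starts with more than $K$ eligible packets at $e$.* By Lemma 5, the link sends at least $(w-K)\sigma T$ packets injected no later than $p$. In the first frame of the window, their ages were in $[A-D,A)$. They were therefore injected during $D$ consecutive frames, and each crosses $e$ only once. Hence
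$$\bigl((1-\eta)D-K\bigr)\sigma T\le\rho DT+b.$$
We have $(1-\eta)\sigma\ge(1-3\eta)r'$ and $\rho\le(1-5\eta)\,r(\Phi,G)\le(1-4\eta)r'$. It follows that $\eta r'D\le K+b$. But $\eta r'D\ge\eta^2A/(n^2q^L)=A/M$, which contradicts (2). ∎

## Appendix B: Proof of Theorem 4

**The base graph.** By Behrend's theorem [4], there is a set $S\subseteq\{1,\dots,\lfloor s/2\rfloor\}$ with no nontrivial three-term arithmetic progression and with size
$$d\ge s\exp\bigl(-O(\sqrt{\log s})\bigr).$$
Let $B$ be the $d$-regular bipartite graph on two copies of $\mathbb Z_s$ in which $(\alpha,\beta)$ is an edge when $\beta-\alpha\in S$. As in [17], its edges are partitioned into the sets
$$M_z=\{(z+a,\ z+2a):a\in S\},\qquad z\in\mathbb Z_s.$$
Each $M_z$ is an induced matching. Indeed, if $(z+a,z+2a')$ is an edge, then $a+a''\equiv2a'\pmod s$ for some $a''\in S$. Both sides lie in $[2,s]$, so they are equal, and $a=a'=a''$.

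**A random network.** The network has *rows* $i=0,\dots,s-1$. Row $i$ is a copy of $B$, with *senders* $u_{i,\alpha}$ and *receivers* $v_{i,\beta}$. Its edges are called *row edges*. Node names are fixed. Independently for each row $i$, choose in this order:

- a uniformly random set $C_i\subseteq[k]$ of size $k/2$;
- a uniformly random *color* $c_i\in C_i$;
- for each sender $u$ of the row, an independent uniform *label* $(\lambda_u,\mu_u)\in\mathbb Z_s^2$.

A label $(\lambda,\mu)$ *hits* the receiver $v_{j,\beta}$ if $\mu=\beta$ and $(\lambda,j)$ is an edge of $B$. Each label hits $d$ receivers, and each receiver is hit by $d$ labels. Join a sender $u$ of row $i$ to a receiver $v$ of row $j$ by a *cross edge* if
$$i<j,\qquad c_i\notin C_j,\qquad\text{and the label of }u\text{ hits }v.$$

Call an outcome *balanced* if no label is given to more than $k$ senders. The probability of an unbalanced outcome is at most $s^2\binom{s^2}{k}s^{-2k}\le s^2/k!\le1/2$. Let $\mathcal G_s$ consist of the networks arising from balanced outcomes.

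In these networks, senders have degree at most $2d$ and receivers have degree at most $(k+1)d$. Since $d\le s/2$, the degree is at most $ks$ and there are at most $4s^2d\le2s^3$ links.

**Lemma 7.** Every $G\in\mathcal G_s$ has capacity at least $1/(16ks)$.

*Proof.* Any orientation of an induced matching of $G$ is conflict-free. We give one random induced matching for each type of edge.

For row edges, choose $c\in[k]$ and $z\in\mathbb Z_s$ uniformly, and take the copy of $M_z$ in every row of color $c$. No cross edge joins rows $i<j$ of equal color, since $c_i=c_j\in C_j$. The result is an induced matching that contains each row edge with probability $1/(ks)$.

For cross edges, give the senders that share a label distinct numbers in $[k]$. Choose $\iota\in[k]$, $z\in\mathbb Z_s$ and a set $Y$ of rows, all uniformly and independently. Take each cross edge $uv_{j,\beta}$ such that $u$ has number $\iota$, the row of $u$ is in $Y$, $j\notin Y$, and $(\lambda_u,j)\in M_z$. Each cross edge is taken with probability $1/(4ks)$.

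Suppose that $uv_{j,\beta}$ and $u'v_{j',\beta'}$ are taken and that $u$ is adjacent to $v_{j',\beta'}$. These two nodes lie in different rows, so they are joined by a cross edge. Thus $\beta'=\mu_u=\beta$, and $(\lambda_u,j')$ is an edge of $B$. Since $M_z$ is induced, $\lambda_u=\lambda_{u'}$ and $j=j'$. Now $u$ and $u'$ have the same label and number, so the two edges coincide. Hence the edges taken form an induced matching.

Finally, choose one of the two matchings and one of the two directions uniformly. ∎

Let $F$ be the set of row edges directed from senders to receivers. It is the same in every outcome, and $|F|=s^2d$.

**Lemma 8.** For every fixed rule, the expected number of winners in $F$ over the random network is $O((s^2/d)\log^2s)$.

*Proof.* Reveal the random choices row by row, in the order listed above. A link of $F$ in row $j$ is blocked only by links of $F$ in rows at most $j$. Its view is therefore determined by the choices for earlier rows and by $C_j$. In particular, **the winners of row $j$ are determined before $c_j$ and the labels of row $j$ are revealed.** Let $w_j$ be their number. Winners have distinct tails, so $w_j\le s$.

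Put $g=\lceil5(s^2/d)\ln s\rceil$. For each color, list the labels of the tails of the winners in rows of that color, in the order in which they are revealed. Truncate the list to length $g$, or extend it to that length with fresh uniform labels. Whether a label joins a list is decided before it is revealed, so each list consists of $g$ independent uniform labels.

Let $\mathcal E$ be the event that, for every color, every receiver is hit by some label in that color's list. Then
$$\Pr[\text{not }\mathcal E]\le ks^2(1-d/s^2)^g\le k/s^3.$$

Let $Z_j$ be the set of colors $c$ with $\sum_{i<j,\ c_i=c}w_i\ge g$. Suppose that $\mathcal E$ holds and some $c\in Z_j$ is missing from $C_j$. Then every receiver of row $j$ is joined by a cross edge to the tail of an earlier winner, so $w_j=0$. Consequently,
$$\sum_jw_j\ \le\ \sum_jw_j\,\mathbf 1\bigl[|Z_j|<k/4\bigr]\ +\ s\sum_j\mathbf 1\bigl[|Z_j|\ge k/4,\ Z_j\subseteq C_j\bigr]\ +\ s^2\,\mathbf 1[\text{not }\mathcal E].$$

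For the first term, condition on everything revealed before $c_j$, which fixes $w_j$, $Z_j$ and $C_j$. If $|Z_j|<k/4$, then $c_j\notin Z_j$ with probability at least $1/2$. The expectation of the first term is thus at most
$$2\,\mathbb E\sum_jw_j\,\mathbf 1[c_j\notin Z_j]\ \le\ 2k(g+s),$$
because each color contributes at most $g+s$ to this sum.

For the second term, $C_j$ is independent of $Z_j$. It contains a given set of at least $k/4$ colors with probability at most $2^{-k/4}\le1/s$. The second term therefore has expectation at most $s$.

The third term has expectation at most $k/s$. The total is $O(kg)=O((s^2/d)\log^2s)$. ∎

*Proof of Theorem 4.* The bounds on size, degree and capacity have been established. Suppose that a causal selector has rate at least $r$ on all of $\mathcal G_s$. Draw a rule from it, and independently draw the network conditioned on a balanced outcome.

The expected number of winners in $F$ is at least $r|F|=rs^2d$. The conditioning event has probability at least $1/2$, so by Lemma 8 this expectation is also $O((s^2/d)\log^2s)$. Hence
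$$r=O\!\left(\frac{\log^2s}{d^2}\right)\le s^{-2}\exp\bigl(O(\sqrt{\log s})\bigr).\qquad∎$$
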